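\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsthm,amsmath,enumitem}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\val}{val}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\VCB}{\mathrm{VC}_{\{0,1\}}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{The VC Dimension of Threshold Networks with One Hidden Layer:\\ Exact Asymptotics for Real and Boolean Inputs}
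\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical counting argument shows that a network with $d$ inputs and one hidden layer of $k$ threshold units has VC dimension at most $(1+o(1))\,dk\log_2k$. Known lower bounds miss this value by a factor of at least two for real inputs, and by a factor of order $\log k$ for Boolean inputs. In this paper, we prove that the counting bound is exact. The VC dimension equals $(1+o(1))\,dk\log_2k$ whenever $d$ and $k$ tend to infinity, at any relative rate, and even if the output unit is a fixed majority vote. The same formula holds on the Boolean cube when $\log k=o(d)$, which answers a question of Maass. We also find the logarithm of the growth function to first order, and the order of the VC dimension for all $d$ and $k$. Finally, we show that almost every Boolean function of $d$ variables has depth-two threshold complexity of order $2^d/d^2$. Our constructions store the labels in the order in which the hidden units switch, while the set of switching positions stays fixed.
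\end{abstract}

\section{Introduction}
\label{sec:intro}

We study how many points can be shattered by a neural network with a single hidden layer of threshold units. Let $\cN_{d,k}$ be the class of all functions on $\R^d$ of the form
\begin{align}
\label{eq:net}
x\;\mapsto\;\sgn\Big(a_0+\sum_{j=1}^k a_j\sgn(w_j^\top x+\vartheta_j)\Big),
\end{align}
with real parameters $a_j,w_j,\vartheta_j$. The subclass $\cC_{d,k}$ of \emph{committee machines} is obtained by fixing $a_0=0$ and $a_1=\dots=a_k=1$. The \emph{growth function} $\Pi(\mathcal F,n)$ of a class $\mathcal F$ is the largest number of labelings that it induces on a list of $n$ points. Its \emph{VC dimension} $\VC(\mathcal F)$ is the largest $n$ with $\Pi(\mathcal F,n)=2^n$, and we write $\VCB(\mathcal F)$ when the points must lie in $\{0,1\}^d$. The VC dimension governs the sample complexity of distribution-free learning \cite{anthony1999}, and \eqref{eq:net} is the simplest architecture beyond the perceptron. Earlier work on it can be divided into three groups. All logarithms below are in base two.

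\begin{itemize}
\item \textbf{Upper bounds.} One can multiply the numbers of dichotomies available to the individual units. This argument appears in the works of Cover \cite{cover1968}, Baum and Haussler \cite{baum1989}, and Mitchison and Durbin \cite{mitchison1989}. It gives $\VC(\cN_{d,k})\le(1+o(1))\,dk\log k$; see also \cite{sakurai1993}.

\item \textbf{Lower bounds for real inputs.} Baum \cite{baum1988} shattered a number of points of order $dk$, by isolating points in thin slabs. Sakurai \cite{sakurai1993} showed that the logarithm is necessary. In the form given in \cite[Theorem~6.4]{anthony1999}, his bound is $(dk/8)\log(k/4)$ for $k\le2^{d/2-2}$. A slab is bounded by two nearly identical hyperplanes, and the second one carries almost no information. Constructions of this kind therefore stop at one half of the counting bound.

\item \textbf{Lower bounds for Boolean inputs.} Here the best bound that we know of is linear in the number of weights \cite{bartlett1993,anthony1999}. Maass \cite{maass1994} obtained superlinear bounds for networks with at least two hidden layers, and asked whether the VC dimension with one hidden layer and Boolean inputs is always linear \cite{maass1994b}. Baldi and Vershynin \cite{baldi2019} estimated the total number of Boolean functions computed by a layered network. For \eqref{eq:net}, their estimate again yields only a linear bound on the VC dimension.
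\end{itemize}

The VC dimension lets us choose the points. It thus differs from the storage capacity on random inputs \cite{monasson1995,stojnic2023,nishiyama2024} and from the memorization of arbitrary separated data \cite{vershynin2020}. We make no claims about those quantities.

The obstacle to reaching the counting bound is easy to describe. Each hidden unit must carry about $d\log k$ bits of its own, so it must range over halfspaces that differ on many points. Its effect must nevertheless be cancelled almost everywhere, and we cannot afford a second unit for that purpose. We resolve this by fixing the \emph{set} of positions at which the units switch, and letting the labels decide only \emph{which} unit switches where. Each unit is then cancelled by whichever unit happens to be next to it.

Some of our ingredients are classical. Selecting one weight per unit with a one-hot input, and storing a permutation in these weights, comes from the construction of Maass \cite{maass1994}, which builds on Ne\v{c}iporuk \cite{neciporuk1964} and Lupanov \cite{lupanov1973}. Our routing scheme is a butterfly network \cite{leighton1992}, and covering the cube by Hamming spheres is a standard device in circuit synthesis that goes back to Lupanov. What is new is the cancellation, together with a way to read the permutation that needs no further layer and only a few further coordinates.

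\paragraph{Contributions.} We obtain three sets of results.
\begin{itemize}
\item[1)] \textbf{Exact asymptotics for real inputs.}\; As $\min\{d,k\}\to\infty$, both $\cN_{d,k}$ and $\cC_{d,k}$ satisfy
\begin{align*}
\VC=(1+o(1))\,dk\log k,\qquad \log\Pi(n)=(1+o(1))\min\{n,\;dk\log(k+n/d)\},
\end{align*}
uniformly in $n$. The order $dk\log k$ is correct for all $d,k\ge2$, so the VC dimension is superlinear already in the plane.

\item[2)] \textbf{Exact asymptotics for Boolean inputs.}\; If $k\to\infty$ and $\log k=o(d)$, then $\VCB=(1+o(1))\,dk\log k$. This answers the question of Maass in the negative, with the sharp constant. For all $d,k\ge2$, the order of $\VCB$ is $\min\{2^d,dk\log k\}$.

\item[3)] \textbf{Width needed for a random Boolean function.}\; Almost all functions on $\{0,1\}^d$ are computed with $(8+o(1))2^d/d^2$ hidden units. This matches the counting lower bound up to the factor $8$. The best earlier upper bound known to us is $O(2^d/d)$, obtained from covering codes.
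\end{itemize}

\paragraph{Paper organization.} Section~\ref{sec:tools} recalls the counting bound and introduces universal tables. Section~\ref{sec:construction} turns these tables into networks. The main theorems are stated in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the proofs.

\paragraph{Notation.} We set $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ for $t\le0$. We write $[q]=\{1,\dots,q\}$, $e_i$ for the $i$th standard basis vector, and $|z|$ for the number of ones in a Boolean vector $z$. Tuples are compared lexicographically, starting from the left. The letter $C$ denotes absolute constants that may change from line to line, and $\mu_0$ is a sufficiently large absolute constant. Our error terms involve
\begin{align*}
\eta(\mu):=\frac{\log\log\mu}{\log\mu},
\end{align*}
which decreases to zero on $[\mu_0,\infty)$.

\section{The Counting Bound and Universal Tables}
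\label{sec:tools}

The upper bounds rest on the following standard result; see \cite[Chapter~3]{anthony1999}.

\begin{fact}[Sauer's lemma]
\label{fact:sauer}
A class of VC dimension $V\ge1$ induces at most $\sum_{i\le V}\binom ni\le(en/V)^V$ labelings on $n\ge V$ points. Affine halfspaces have VC dimension $d+1$, both on $\R^d$ and on $\{0,1\}^d$.
\end{fact}

The next lemma is the classical counting bound, in the form that we need.

\begin{lemma}[Counting bound]
\label{lemma:counting}
Let $d,k\ge2$. Then $\VC(\cN_{d,k})\le Cdk\log k$. If $\mu=\min\{d,k\}\ge\mu_0$, then for all $n\ge1$,
\begin{align*}
\log\Pi(\cN_{d,k},n)\le(1+C\eta(\mu))\,dk\log(k+n/d),\qquad \VC(\cN_{d,k})\le(1+C\eta(\mu))\,dk\log k.
\end{align*}
\end{lemma}

For the lower bounds, we need to encode an arbitrary string of labels by a permutation. Each label must be readable from the element that the permutation places at one given position.

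\begin{definition}[Universal table]
A \emph{table} $T$ of order $q$ consists of integers $s_1,\dots,s_q\ge0$ and of a word $T(c,b)\in\{\pm1\}^{s_b}$ for each \emph{row} $c\in[q]$ and each \emph{block} $b\in[q]$. Its size is $|T|:=\sum_bs_b$. It is \emph{universal} if for all words $y_b\in\{\pm1\}^{s_b}$, $b\in[q]$, there is a permutation $\pi$ of $[q]$ such that
\begin{align*}
T(c,\pi(c))=y_{\pi(c)}\qquad\text{for all }c\in[q].
\end{align*}
\end{definition}

\begin{example}[The switch]
\label{ex:switch}
Let $q=2$, $s_1=1$, $s_2=0$, $T(1,1)=+1$ and $T(2,1)=-1$. This table is universal and has size one. The stored bit decides which row is sent to the first block. \qed
\end{example}

The permutation determines all the words $y_b$, so every universal table satisfies $|T|\le\log q!\le q\log q$. This limit can be approached.

\begin{lemma}[Nearly optimal tables]
\label{lemma:table}
For every $q\ge2$ there is a universal table of order $q$ with $|T|\ge q(\log q-2\log\log q-5)$.
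\end{lemma}

For Boolean inputs and exponentially large width, we also use a result on covering codes.

\begin{fact}[Kabatyanskii and Panchenko \cite{kabatyanskii1988}]
\label{fact:cover}
As $m\to\infty$, the cube $\{0,1\}^m$ can be covered by $(1+o(1))2^m/(m+1)$ Hamming balls of radius one.
\end{fact}

Let $S(z)$ be the \emph{sphere} of points at Hamming distance exactly one from $z$. If $B(z)$ is a ball of radius one in $\{0,1\}^{m-1}$, then $B(z)\times\{0,1\}=S((z,0))\cup S((z,1))$. Hence $\{0,1\}^m$ can be covered by $(1+o(1))2^m/m$ spheres.

\section{Storing Labels in Permutations}
\label{sec:construction}

We first describe the construction combinatorially, and then realize it by hyperplanes. It always uses an even number $\kappa$ of units. Adding constant units whose sum is $0$ or $-1$ shows that
\begin{align}
\label{eq:pad}
\cC_{d,\kappa}\subseteq\cC_{d,k}\qquad\text{for even }\kappa\text{ and all }k\ge\kappa .
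\end{align}
For odd $k$, the resulting vote is never tied.

\subsection{Cancellation}

Suppose that the units occupy the positions of an ordered list, one per position, and that they vote with alternating signs. The following lemma shows that the vote then isolates a single unit, however the others are arranged.

\begin{lemma}[Cancellation]
\label{lemma:cancel}
Let $\mathcal B$ be a finite totally ordered set, and let $j\mapsto A(j)=(B(j),o(j))$ be a bijection from a set of units onto $\mathcal B\times\{0,1\}$. Fix a unit $j_\star$. Suppose that signs $H_j\in\{\pm1\}$ satisfy $H_j=+1$ if $A(j)<A(j_\star)$ and $H_j=-1$ if $A(j)>A(j_\star)$. Then
\begin{align*}
\sum_j(-1)^{o(j)}H_j=1+(-1)^{o(j_\star)}H_{j_\star}.
\end{align*}
\end{lemma}

\subsection{Routing}
\label{subsec:routing}

Implementing a table of order $q$ will cost at least $q$ input coordinates. We therefore do not use one table of order comparable to $k$. Instead, we use a small table many times.

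Fix a universal table $T$ of order $q$ and integers $D,h\ge1$. The set of \emph{addresses} is $\cA:=[h]\times[q]^D\times\{0,1\}$. There are $\kappa:=2hq^D$ units, named by the tuples
\begin{align*}
j=(\alpha_{D+1},\alpha_D,\dots,\alpha_1,o)\in\cA .
\end{align*}
A \emph{routing} assigns digits $\rho_1,\dots,\rho_D\in[q]$ to each unit. The address of unit $j$ at level $\ell\in\{0,\dots,D\}$ is
\begin{align*}
A_\ell(j):=(\alpha_{D+1},\dots,\alpha_{\ell+1},\rho_1,\dots,\rho_\ell,o)\in\cA .
\end{align*}
Thus each level deletes one digit of the name and appends one digit of the route.

A \emph{probe} is a triple $(\ell,A,m)$, where
\begin{align}
\label{eq:probe}
\ell\in[D],\qquad A=(\beta_{D+1},\dots,\beta_{\ell+1},r_1,\dots,r_\ell,\omega)\in\cA,\qquad m\in[s_{r_\ell}].
\end{align}
The probes will become the shattered points. They form a set $\cP$ of cardinality $D\kappa|T|/q$. The \emph{response} of unit $j$ to a probe is
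\begin{align}
\label{eq:response}
H_j(\ell,A,m):=\begin{cases}+1&\text{if }A_\ell(j)<A,\\ T(\alpha_\ell,r_\ell)_m&\text{if }A_\ell(j)=A,\\ -1&\text{if }A_\ell(j)>A.\end{cases}
\end{align}

\begin{lemma}[Every labeling can be routed]
\label{lemma:routing}
For every $y:\cP\to\{\pm1\}$ there is a routing such that $A_0,\dots,A_D$ are bijections onto $\cA$ and
\begin{align*}
\sum_j(-1)^{o(j)}H_j(\ell,A,m)=1+y(\ell,A,m)\qquad\text{for all }(\ell,A,m)\in\cP .
\end{align*}
\end{lemma}

With suitable parameters, a routing stores almost $\log k$ labels per unit.

\begin{lemma}[Choice of parameters]
\label{lemma:parameters}
Let $\mu_0\le\mu\le k$. One can choose $q,D,h$ and $T$ so that
\begin{align*}
9\le q\le\sqrt\mu,\qquad (1-C\eta(\mu))\,k\le\kappa\le k,\qquad (1-C\eta(\mu))\,k\log k\le|\cP|\le k\log k .
\end{align*}
\end{lemma}

\subsection{Realization by Hyperplanes}

The response \eqref{eq:response} is a lexicographic comparison with a tie-breaking rule. It can be written as the sign of a linear function in which the entire route occupies one weight. The other weights do not depend on the routing. They can therefore be shared by $p$ independent copies of $\cP$, at the price of one input coordinate per copy.

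\begin{proposition}[Real inputs]
\label{prop:real}
Let $p\ge1$ and $d=p+q+3$. Then $\VC(\cC_{d,\kappa})\ge p|\cP|$. More generally, for every integer $M\ge0$,
\begin{align*}
\Pi\big(\cC_{d,\kappa},\,p|\cP|+p\kappa M\big)\ge2^{p|\cP|}(M+1)^{p\kappa}.
\end{align*}
\end{proposition}

\begin{proposition}[Boolean inputs]
\label{prop:boolean}
Let $q\ge9$, $p\ge1$ and $d=p+D|T|+\lceil4\log\kappa\rceil+1$. Then $\VCB(\cC_{d,\kappa})\ge p|\cP|$. Integer weights of absolute value at most $2\kappa^4$ suffice.
\end{proposition}

If only half of the units store information, one shared coordinate is enough.

\begin{proposition}[Low dimensions]
\label{prop:plane}
Let $d\ge2$, $D\ge1$ and $\kappa=2^{D+1}$. Then $\VC(\cC_{d,\kappa})\ge(d-1)D\kappa/4$.
\end{proposition}

When $k$ is exponential in $d$, we need sets of Boolean points that fill the cube efficiently. Let $d=r+1+s+p$, and write the points of $\{0,1\}^d$ as $(b,\omega,z,v)$, with $r$, $1$, $s$ and $p$ coordinates respectively. A \emph{tile} is a set $\{0,1\}^{r}\times\{0,1\}\times S(z_0)\times S(v_0)$. For $v\in S(v_0)$, a labeling $y$ of the tile defines the words $y(b,\omega,\cdot,v)\in\{\pm1\}^{S(z_0)}$. We call $y$ \emph{$L$-balanced} if, for every fixed $(\omega,v)$, each word occurs for at most $L$ values of $b$.

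\begin{proposition}[Tiles]
\label{prop:tile}
For every $L$-balanced labeling $y$ of a tile, there are $2^{s+1}L$ threshold units whose sum equals $1+y$ on the tile and $0$ on the rest of $\{0,1\}^d$.
\end{proposition}

\section{Asymptotics of the VC Dimension}
\label{sec:main}

We now state the main results. Each lower bound is attained by committee machines, and each upper bound holds for arbitrary output weights.

\subsection{Real Inputs}

\begin{theorem}[VC dimension and growth function]
\label{thm:real}
Let $\mathcal F$ be $\cN_{d,k}$ or $\cC_{d,k}$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu=\min\{d,k\}\ge\mu_0$, then for all $n\ge1$,
\begin{align*}
\left|\frac{\VC(\mathcal F)}{dk\log k}-1\right|\le C\eta(\mu),\qquad
\left|\frac{\log\Pi(\mathcal F,n)}{\min\{n,\;dk\log(k+n/d)\}}-1\right|\le C\eta(\mu).
\end{align*}
\item For all $d,k\ge2$, we have $\frac1{24}(d-1)k\log k\le\VC(\mathcal F)\le Cdk\log k$.
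\end{enumerate}
\end{theorem}

\begin{remark}[General position]
The linear functions in the proof do not vanish on the shattered set, so the set can be perturbed into general position. The leading constant of the bound of Mitchison and Durbin \cite{mitchison1989} for committee machines therefore cannot be improved under that assumption alone. \qed
\end{remark}

\begin{remark}[Other activations]
Our vote takes only the values $0$ and $2$ on the shattered set. After scaling up the hidden weights and adjusting the output unit, the lower bounds thus hold for every activation with distinct finite limits at $\pm\infty$. Moreover, $\sgn(t)=(t+1)_+-(t-1)_+-1$ for $|t|\ge1$. Hence one hidden layer of $k$ ReLU units has VC dimension at least $(1/2-o(1))\,dk\log k$. \qed
\end{remark}

\subsection{Boolean Inputs}

Restricting the inputs to the cube costs nothing to first order, as long as the width is subexponential in the dimension.

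\begin{theorem}[VC dimension on the cube]
\label{thm:boolean}
Let $\mathcal F$ be $\cN_{d,k}$ or $\cC_{d,k}$, with $d,k\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu=\min\{k,\,d/\log k\}\ge\mu_0$, then
\begin{align*}
\left|\frac{\VCB(\mathcal F)}{dk\log k}-1\right|\le C\eta(\mu).
\end{align*}
The lower bound is attained with integer weights of absolute value at most $2k^4$.
\item In all cases, $C^{-1}\min\{2^d,dk\log k\}\le\VCB(\mathcal F)\le C\min\{2^d,dk\log k\}$.
\end{enumerate}
\end{theorem}

\begin{example}[The question of Maass]
For $k=d$, the network \eqref{eq:net} has $W=(d+1)^2$ parameters. By Theorem~\ref{thm:boolean}, its VC dimension on Boolean inputs is $(1/2+o(1))\,W\log W$, which is not $O(W)$. \qed
\end{example}

The last result locates, up to a constant factor, the width at which one hidden layer computes almost all Boolean functions.

\begin{theorem}[Random Boolean functions]
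\label{thm:random}
Fix $\delta>0$, and let $y:\{0,1\}^d\to\{\pm1\}$ be uniformly random. With probability tending to one as $d\to\infty$, the function $y$ is computed by a member of $\cC_{d,k}$ if $k\ge(8+\delta)2^d/d^2$, and by no member of $\cN_{d,k}$ if $k\le(1-\delta)2^d/d^2$.
\end{theorem}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that a single hidden layer of threshold units attains the counting bound of $\log k$ points per weight. Neither a trainable output layer nor, at subexponential width, real-valued inputs are needed for this. Our results leave the following questions open.
\begin{itemize}
\item[1.] \emph{The remaining constants.} For fixed $d$, and for Boolean inputs with $\log k$ proportional to $d$, we have found the order of the VC dimension but not its leading constant. The constant in Theorem~\ref{thm:random} is likewise only placed between $1$ and $8$.
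\item[2.] \emph{All Boolean functions.} Proposition~\ref{prop:tile} requires balanced labelings. We do not know whether $O(2^d/d^2)$ hidden units suffice for every Boolean function.
\item[3.] \emph{ReLU units.} A ReLU unit is not constant on its active side, so Lemma~\ref{lemma:cancel} does not apply to it directly. The sharp constant for this activation appears to need a different construction.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{anthony1999} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{baldi2019} P.~Baldi and R.~Vershynin. The capacity of feedforward neural networks. \emph{Neural Networks}, 116:288--311, 2019.
\bibitem{bartlett1993} P.~L. Bartlett. Vapnik--Chervonenkis dimension bounds for two- and three-layer networks. \emph{Neural Computation}, 5(3):371--373, 1993.
\bibitem{baum1988} E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 4(3):193--215, 1988.
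\bibitem{baum1989} E.~B. Baum and D.~Haussler. What size net gives valid generalization? \emph{Neural Computation}, 1(1):151--160, 1989.
\bibitem{cover1968} T.~M. Cover. Capacity problems for linear machines. In L.~Kanal, editor, \emph{Pattern Recognition}, pages 283--289. Thompson, 1968.
\bibitem{kabatyanskii1988} G.~A. Kabatyanskii and V.~I. Panchenko. Unit sphere packings and coverings of the Hamming space. \emph{Problems of Information Transmission}, 24(4):261--272, 1988.
\bibitem{leighton1992} F.~T. Leighton. \emph{Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes}. Morgan Kaufmann, 1992.
\bibitem{lupanov1973} O.~B. Lupanov. On the synthesis of circuits of threshold elements (in Russian). \emph{Problemy Kibernetiki}, 26:109--140, 1973.
\bibitem{maass1994} W.~Maass. Neural nets with superlinear VC-dimension. \emph{Neural Computation}, 6(5):877--884, 1994.
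\bibitem{maass1994b} W.~Maass. Perspectives of current research about the complexity of learning on neural nets. In \emph{Theoretical Advances in Neural Computation and Learning}, pages 295--336. Kluwer, 1994.
\bibitem{mitchison1989} G.~J. Mitchison and R.~M. Durbin. Bounds on the learning capacity of some multi-layer networks. \emph{Biological Cybernetics}, 60:345--365, 1989.
\bibitem{monasson1995} R.~Monasson and R.~Zecchina. Weight space structure and internal representations: a direct approach to learning and generalization in multilayer neural networks. \emph{Physical Review Letters}, 75:2432, 1995.
\bibitem{neciporuk1964} E.~I. Ne\v{c}iporuk. The synthesis of networks from threshold elements (in Russian). \emph{Problemy Kibernetiki}, 11:49--62, 1964.
\bibitem{nishiyama2024} S.~Nishiyama and M.~Ohzeki. Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions. \emph{arXiv:2404.13404}, 2024.
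\bibitem{sakurai1993} A.~Sakurai. Tighter bounds of the VC-dimension of three-layer networks. In \emph{Proceedings of the World Congress on Neural Networks}, volume~3, pages 540--543, 1993.
\bibitem{stojnic2023} M.~Stojnic. Lifted RDT based capacity analysis of the 1-hidden layer treelike sign perceptrons neural networks. \emph{arXiv:2312.08257}, 2023.
\bibitem{vershynin2020} R.~Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. \emph{SIAM Journal on Mathematics of Data Science}, 2(4):1004--1033, 2020.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:tools}}

\begin{proof}[Proof of Lemma~\ref{lemma:counting}]
Once the dichotomies of the hidden units are fixed, the output unit acts as a halfspace on a fixed list of points in $\R^k$. For $n>\max\{d,k\}$, Fact~\ref{fact:sauer} therefore gives
\begin{align}
\label{eq:count}
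\log\Pi(\cN_{d,k},n)\le k(d+1)\log\frac{en}{d+1}+(k+1)\log\frac{en}{k+1}.
\end{align}
For arbitrary $n\ge1$, we use the monotonicity of $\Pi$ and apply \eqref{eq:count} to $n+dk$ points. With $\Lambda:=\log(k+n/d)\ge\log k$, this yields
\begin{align*}
\log\Pi(\cN_{d,k},n)\le k(d+1)(\Lambda+2)+2k(\Lambda+2+\log d)\le(1+\xi)\,dk\Lambda,\qquad \xi:=C\Big(\frac1{\log k}+\frac{\log d}d\Big).
\end{align*}
The number $\xi$ is bounded for $d,k\ge2$, and $\xi\le C\eta(\mu)$ for $\mu\ge\mu_0$. This proves the bound on the growth function.

Now let $n=\VC(\cN_{d,k})$ and $\gamma=n/(dk)$. Then $\gamma\le(1+\xi)(\log k+\log(1+\gamma))$, which implies $\gamma\le C\log k$. Substituting this back gives $\gamma\le(1+\xi)(\log k+\log\log k+C)$. The last claim follows from $\eta(k)\le\eta(\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:table}]
If the claimed bound is not positive, take $s_b=0$ for all $b$. Otherwise let
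\begin{align*}
g:=\Big\lceil\frac q{\log q}\Big\rceil,\qquad s:=\Big\lfloor\log\frac g{4\ln q}\Big\rfloor\ge\log q-2\log\log q-3>0 .
\end{align*}
Set $s_b=s$ for $b\le q-g$ and $s_b=0$ for the last $g$ blocks. Draw all the words $T(c,b)$ independently and uniformly.

Given words $y_b$, say that row $c$ \emph{fits} block $b$ if $T(c,b)=y_b$. Every row fits the last $g$ blocks. It thus suffices to match the first $q-g$ blocks to distinct rows that fit them. Suppose that this is impossible for some choice of words. By Hall's theorem, for some $1\le t\le q-g$ there are $t$ of these blocks, words for them, and a set of $t$ rows, such that no row outside this set fits any of the $t$ blocks. There are $q-t\ge g$ rows outside the set. By a union bound, the probability of this event is at most
\begin{align*}
\sum_{t\ge1}q^t\,2^{st}\,q^t\,(1-2^{-s})^{tg}\le\sum_{t\ge1}\big(q^3e^{-g2^{-s}}\big)^t\le\sum_{t\ge1}q^{-t}<1 .
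\end{align*}
Hence a universal table with these block lengths exists. Since $gs\le(q/\log q+1)\log q\le2q$, its size is $(q-g)s\ge q(s-2)$, as claimed.
\end{proof}

\section{Proofs for Section~\ref{sec:construction}}

\begin{proof}[Proof of Lemma~\ref{lemma:cancel}]
For $B\ne B(j_\star)$, the units at $(B,0)$ and $(B,1)$ lie on the same side of $A(j_\star)$. They have the same sign $H_j$, so their contributions cancel. Only the pair that contains $j_\star$ remains. If $o(j_\star)=0$, its partner comes later, and the pair contributes $H_{j_\star}-(-1)$. If $o(j_\star)=1$, its partner comes earlier, and the pair contributes $1-H_{j_\star}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:routing}]
We choose the digits one level at a time. The map $A_0$ is the identity. Suppose that $\rho_1,\dots,\rho_{\ell-1}$ have been chosen for all units and that $A_{\ell-1}$ is a bijection. Group the units into \emph{cells} according to the value of
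\begin{align*}
(\alpha_{D+1},\dots,\alpha_{\ell+1},\rho_1,\dots,\rho_{\ell-1},o).
\end{align*}
This tuple is $A_{\ell-1}(j)$ with the digit $\alpha_\ell$ deleted. Hence every possible cell contains exactly one unit for each value of $\alpha_\ell\in[q]$.

Fix a cell $(\beta_{D+1},\dots,\beta_{\ell+1},r_1,\dots,r_{\ell-1},\omega)$. For $b\in[q]$, let $A^b$ be the address obtained by inserting $r_\ell=b$ before $\omega$, and define the word
\begin{align*}
y_b:=\big((-1)^\omega\,y(\ell,A^b,m)\big)_{m\in[s_b]}.
\end{align*}
Let $\pi$ be the permutation that universality provides for these words, and set $\rho_\ell:=\pi(\alpha_\ell)$ for the units of the cell. Each $A^b$ is then the level-$\ell$ address of exactly one unit. After all cells have been treated, $A_\ell$ is therefore a bijection.

The unit $j_\star$ with $A_\ell(j_\star)=A^b$ satisfies $\pi(\alpha_\ell)=b$, and hence $T(\alpha_\ell,b)=y_b$. Its response to $(\ell,A^b,m)$ is $(-1)^\omega y(\ell,A^b,m)$. Lemma~\ref{lemma:cancel} now gives the required identity at level $\ell$. The digits chosen later do not affect the responses at this level.
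\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:parameters}]
Set
\begin{align*}
D:=\Big\lceil\frac{2\log k}{\log\mu}\Big\rceil\le\frac{3\log k}{\log\mu},\qquad x:=\Big(\frac k{\log k}\Big)^{1/D},\qquad q:=\lfloor x\rfloor,\qquad h:=\Big\lfloor\frac k{2q^D}\Big\rfloor,
\end{align*}
and take $T$ from Lemma~\ref{lemma:table}. Since $\sqrt k\le k/\log k\le k$, we have $\mu^{1/6}\le x\le\sqrt\mu$. Thus $9\le q\le\sqrt\mu$. Since $q^D\le k/\log k$, we also have $h\ge1$ and $k(1-2/\log k)\le\kappa\le k$.

The inequalities $|T|\le q\log q$ and $q^D\le k$ give $|\cP|\le k\log k$. In the other direction, $\log q\ge\log x-1$, so
\begin{align*}
\frac{|\cP|}\kappa=\frac{D|T|}q\ge D(\log x-2\log\log\mu-6)=\log k-\log\log k-D(2\log\log\mu+6).
\end{align*}
By the upper bound on $D$ and $\eta(k)\le\eta(\mu)$, the right-hand side is at least $(1-C\eta(\mu))\log k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
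Each copy $i\in[p]$ of $\cP$ has its own routing $\rho^i_1,\dots,\rho^i_D$. In each copy, every unit also receives a free last digit $\rho^i_{D+1}\in\{0,\dots,M\}$. Let $G:=3D+4$, and let $\eps>0$ be small. The $O(\cdot)$ notation refers to $\eps\to0$ with all other parameters fixed.

\medskip\noindent\textbf{Step 1: We define the weights and the points.}
Unit $j$ has no bias, and its weight vector is $w_j:=(1,\theta_j,o,\sigma_j,u_{j,1},\dots,u_{j,p})\in\R^{3+q+p}$, where
\begin{align*}
\theta_j:=\sum_{v=1}^{D+1}\alpha_v\eps^{-Gv},\qquad \sigma_j:=\sum_{v=1}^De_{\alpha_v}\eps^{-v}\in\R^q,\qquad u_{j,i}:=\sum_{v=1}^{D+1}\rho^i_v\,\eps^{3v}.
\end{align*}
For a probe \eqref{eq:probe}, let $z\in\{\pm1\}^q$ have entries $z_c:=T(c,r_\ell)_m$. In copy $i$, this probe is represented by the point
\begin{align*}
x&:=\big(t,\;-\eps^{G(\ell+1)},\;-\eps^{3\ell+1},\;\eps^{4\ell+2}z,\;-e_i\big),\\
t&:=\sum_{v=\ell+1}^{D+1}\beta_v\eps^{-G(v-\ell-1)}+\sum_{v=1}^\ell r_v\eps^{3v}+\omega\eps^{3\ell+1}-\sum_{v=\ell+1}^Dz_{\beta_v}\eps^{4\ell+2-v}.
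\end{align*}
The points do not depend on the routings.

\medskip\noindent\textbf{Step 2: We show that $\sgn(w_j^\top x)$ is the response \eqref{eq:response}.}
Expanding the inner product gives
\begin{align}
\label{eq:expand}
\begin{split}
w_j^\top x={}&\sum_{v=\ell+1}^{D+1}(\beta_v-\alpha_v)\eps^{-G(v-\ell-1)}+\sum_{v=\ell+1}^D(z_{\alpha_v}-z_{\beta_v})\eps^{3\ell+1-(v-\ell-1)}\\
&+\sum_{v=1}^\ell(r_v-\rho^i_v)\eps^{3v}+(\omega-o)\eps^{3\ell+1}+z_{\alpha_\ell}\eps^{3\ell+2}+O(\eps^{3\ell+3}).
\end{split}
\end{align}
The remainder collects the digits $v\le\ell$ of $\theta_j$, the digits $v<\ell$ of $\sigma_j$, and the digits $v>\ell$ of $u_{j,i}$.

Suppose first that $\alpha_v\ne\beta_v$ for some $v>\ell$, and take the largest such $v$. In both sums on the first line, the terms with larger index vanish. Every other term has an exponent strictly greater than $-G(v-\ell-1)$. For small $\eps$, the sign of \eqref{eq:expand} is therefore that of $\beta_v-\alpha_v$.

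Otherwise, the first line vanishes. The sign is then that of the first nonzero entry of
\begin{align*}
(r_1-\rho^i_1,\;\dots,\;r_\ell-\rho^i_\ell,\;\omega-o,\;z_{\alpha_\ell}).
\end{align*}
In both cases $w_j^\top x\ne0$, and its sign is $H_j(\ell,A,m)$ for the routing of copy $i$. There are finitely many units, routes and probes, so a single $\eps$ works for all of them.

\medskip\noindent\textbf{Step 3: We shatter the points.}
Given labels for the $p|\cP|$ points, choose the routing of each copy by Lemma~\ref{lemma:routing}. The committee with weight vectors $(-1)^{o(j)}w_j$ has vote $1+y$ at a point with label $y$, and $\sgn(1+y)=y$. This holds for all values of the last digits.

\medskip\noindent\textbf{Step 4: We add points that read the last digits.}
For $i\in[p]$, $A\in\cA$ and $m\in[M]$, define a point as in Step~1, with $\ell=D$, with $z=0$, and with $(m-\tfrac12)\eps^{3D+3}$ added to $t$. If $A_D(j)\ne A$ in copy $i$, the argument of Step~2 applies unchanged. If $A_D(j)=A$, then
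\begin{align*}
w_j^\top x=(m-\tfrac12-\rho^i_{D+1})\,\eps^{3D+3}+O(\eps^G).
\end{align*}
For small $\eps$, Lemma~\ref{lemma:cancel} shows that the committee outputs $(-1)^\omega\sgn(m-\tfrac12-\rho^i_{D+1})$, where $\rho^i_{D+1}$ is the last digit of the unit at address $A$. The outputs for $m=1,\dots,M$ determine this digit. Thus each labeling of the first $p|\cP|$ points extends in at least $(M+1)^{p\kappa}$ ways to the $p\kappa M$ new points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boolean}]
Let $Q:=9q\le q^2$ and $P_\ell:=Q^{D-\ell}$. For an address $A$, let $\val(A)$ be the number obtained by reading its first $D+1$ entries in base $Q$, where the leading digit may exceed $Q$. The map $\val$ is strictly increasing in the lexicographic order of these entries, and $\val(A)<2hQ^D$.

In copy $i$, the probe \eqref{eq:probe} is represented by the concatenation of three Boolean vectors:
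\begin{enumerate}[label=(\alph*)]
\item the binary expansion of $t:=P_\ell(8\val(A)+2\omega)$;
\item the one-hot encoding of $(\ell,r_\ell,m)$, which has length $D|T|$;
\item the vector $e_i\in\{0,1\}^p$.
\end{enumerate}
We have $t\le19hQ^{2D}\le19(hq^D)^4<2\kappa^4$, so $\lceil4\log\kappa\rceil+1$ bits suffice in (a).

On the coordinates (a), every unit has as weights the powers of two that recover $t$. On the coordinate $(\ell,b,m)$ of (b), unit $j$ has the weight
\begin{align*}
P_\ell\Big(T(\alpha_\ell,b)_m-2o-8\sum_{v=\ell+1}^{D+1}\alpha_vQ^{v-1}\Big).
\end{align*}
On the coordinate $i$ of (c), it has the weight $-8\sum_{v=1}^D\rho^i_vQ^{D-v}$. All these weights are integers of absolute value at most $2\kappa^4$.

In copy $i$ we have $\val(A_\ell(j))=\sum_{v>\ell}\alpha_vQ^{v-1}+\sum_{v\le\ell}\rho^i_vQ^{\ell-v}$. Therefore
\begin{align*}
\frac{w_j^\top x}{P_\ell}=8\big(\val(A)-\val(A_\ell(j))\big)+2(\omega-o)+T(\alpha_\ell,r_\ell)_m-\tau,\qquad \tau:=8\sum_{v=\ell+1}^D\rho^i_vQ^{\ell-v}.
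\end{align*}
Here $0\le\tau<8q/(Q-1)\le1$. Consequently, $T(\alpha_\ell,r_\ell)_m-\tau$ is nonzero, has the sign $T(\alpha_\ell,r_\ell)_m$, and has absolute value less than $2$. It is dominated by $2(\omega-o)$ when $\omega\ne o$. Their sum has absolute value less than $4$, so it is dominated by the first term when that term is nonzero. Hence $w_j^\top x\ne0$, and its sign is the response \eqref{eq:response}. We conclude as in Step~3 of the previous proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
We use the table of Example~\ref{ex:switch}, with $h=1$ and $p=d-1$ copies. Every probe then has $r_\ell=m=1$. We represent only the $D\kappa/4$ probes with $\omega=0$ in each copy. When applying Lemma~\ref{lemma:routing}, we give the label $+1$ to all probes with $\omega=1$. By Lemma~\ref{lemma:cancel}, this forces
\begin{align}
\label{eq:minus}
T(\alpha_\ell,1)=-1\qquad\text{for every unit with }o=1\text{ and }\rho^i_\ell=1 .
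\end{align}

Let $G:=2D$ and $\lambda_\ell:=\eps^{-G\ell-2\ell-1}$. Unit $j$ has bias $\vartheta_j:=-\sum_{v=1}^{D+1}\alpha_v\eps^{-Gv}$ and weights $w_j:=(1,u_{j,1},\dots,u_{j,p})$, where $u_{j,i}:=\sum_{v=1}^D\rho^i_v\eps^{2v}$. In copy $i$, a probe is represented by
\begin{align*}
x:=\Big(\sum_{v=\ell+1}^{D+1}\beta_v\eps^{-Gv}+\frac32\eps^{-G\ell}+\lambda_\ell\sum_{v=1}^\ell r_v\eps^{2v},\;\;-\lambda_\ell e_i\Big)\in\R^{1+p}.
\end{align*}
Then, as $\eps\to0$,
\begin{align*}
\eps^{G\ell}(w_j^\top x+\vartheta_j)=\sum_{v=\ell+1}^{D+1}(\beta_v-\alpha_v)\eps^{-G(v-\ell)}+\sum_{v=1}^\ell(r_v-\rho^i_v)\eps^{-2(\ell-v)-1}+\Big(\frac32-\alpha_\ell\Big)+O(\eps).
\end{align*}
For small $\eps$, this expression is nonzero. If the first $D+1$ entries of $A$ and $A_\ell(j)$ differ, its sign is the response \eqref{eq:response}. If they agree, its sign is $\sgn(3/2-\alpha_\ell)=T(\alpha_\ell,1)$. For $o=0$, this is again the response. For $o=1$, it equals $-1$ by \eqref{eq:minus}, which is the response because $A_\ell(j)>A$. The committee with units $\sgn((-1)^{o(j)}(w_j^\top x+\vartheta_j))$ thus realizes the prescribed labels.
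\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tile}]
Flipping a Boolean coordinate is an affine operation, so we may assume that $z_0=0$ and $v_0=0$. The tile then consists of the points $(b,\omega,e_m,e_i)$. We identify $b$ with the integer in $\{0,\dots,2^r-1\}$ that it encodes, which is a linear function of its bits.

The units are the triples $j=(c,\lambda,o)\in\{\pm1\}^s\times[L]\times\{0,1\}$. Fix $i\in[p]$ and $o\in\{0,1\}$. We assign the positions $u_{j,i}\in\{0,\dots,2^sL-1\}$ bijectively to the units with last entry $o$. We require that each position $b<2^r$ goes to a unit with
\begin{align*}
c_m=(-1)^o\,y(b,o,e_m,e_i)\qquad\text{for all }m\in[s].
\end{align*}
This is possible because each word is requested at most $L$ times. For a large $\Lambda$, define the affine functions
\begin{align*}
g_j(b,\omega,z,v):=4\Big(b-\sum_{i=1}^pu_{j,i}v_i\Big)+2(\omega-o)+c^\top z+\Lambda\big(|z|-1+d(|v|-1)\big).
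\end{align*}
Since $\big||z|-1\big|<d$, the integer multiplying $\Lambda$ vanishes exactly on the tile. Off the tile, all the $g_j$ are thus nonzero and have a common sign, so $\sum_j(-1)^{o(j)}\sgn g_j=0$. On the tile, $g_j=4(b-u_{j,i})+2(\omega-o)+c_m$ is odd. It is positive if $(u_{j,i},o)<(b,\omega)$, negative if $(u_{j,i},o)>(b,\omega)$, and equal to $c_m$ otherwise. Lemma~\ref{lemma:cancel} gives $\sum_j(-1)^{o(j)}\sgn g_j=1+y$. The units $\sgn((-1)^{o(j)}g_j)$ therefore have the required sum.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
The upper bounds follow from Lemma~\ref{lemma:counting} and $\Pi(\mathcal F,n)\le2^n$. It remains to prove the lower bounds for $\cC_{d,k}$.

(i) Choose the parameters by Lemma~\ref{lemma:parameters}, and let $p:=d-q-3\ge(1-C/\sqrt\mu)d$. By Proposition~\ref{prop:real} and \eqref{eq:pad}, the class $\cC_{d,k}$ shatters
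\begin{align*}
n_0:=p|\cP|\ge(1-C\eta(\mu))\,dk\log k
\end{align*}
points. This proves the bound on the VC dimension, and also the bound on the growth function for $n\le n_0$. For $n>n_0$, let $M:=\lfloor(n-n_0)/(p\kappa)\rfloor$. The same proposition gives
\begin{align*}
\log\Pi(\cC_{d,k},n)\ge n_0+p\kappa\log(M+1)\ge(1-C\eta(\mu))\,dk\log\big(k(M+1)\big).
\end{align*}
Since $n\le dk\log k+dk(M+1)$, we have $k+n/d\le k(M+1)(\log k+2)$. It follows that $\log(k+n/d)\le(1+C\eta(\mu))\log(k(M+1))$, which completes the proof of (i).

(ii) For $k\in\{2,3\}$, taking all units equal gives $\VC(\cC_{d,k})\ge d+1$, which suffices. For $k\ge4$, let $D:=\lfloor\log k\rfloor-1$. Then $D\ge(\log k)/3$ and $k/2<2^{D+1}\le k$. The claim follows from Proposition~\ref{prop:plane} and \eqref{eq:pad}.
\end{proof}

The two remaining proofs use the following consequence of Proposition~\ref{prop:tile}.

\begin{lemma}[Covering by balanced tiles]
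\label{lemma:tiling}
Fix $\gamma\in(0,1/4]$, and let $s=\lfloor\gamma d\rfloor$, $r=s+\lceil4\log d\rceil$ and $p=d-r-s-1$. As $d\to\infty$, there are a cover of $\{0,1\}^d$ by $N\le(1+o(1))2^{s+p}/(sp)$ tiles and an even number $U=(1+o(1))2^{r+1}$ with the following property. With probability $1-o(1)$, a uniformly random $y:\{0,1\}^d\to\{\pm1\}$ agrees, on every union of $t\ge1$ of these tiles, with some member of $\cC_{d,tU}$.
\end{lemma}

\begin{proof}
Take the product of the sphere covers of $\{0,1\}^s$ and $\{0,1\}^p$ described after Fact~\ref{fact:cover}. Let $L:=\lceil(1+1/d)2^{r-s}\rceil$ and $U:=2^{s+1}L$. Fix a tile, a pair $(\omega,v)$ and a word. The number of values of $b$ that produce this word is binomial with mean $2^{r-s}\ge d^4$. By Chernoff's inequality, it exceeds $L$ with probability at most $e^{-d^2/3}$. There are at most $2^d\cdot2d\cdot2^s$ such choices, so with probability $1-o(1)$ the labeling $y$ is $L$-balanced on every tile of the cover.

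On this event, put together the units that Proposition~\ref{prop:tile} provides for the $t$ chosen tiles. Their vote at $x$ equals $1+y(x)$ times the number of chosen tiles that contain $x$. Its sign is therefore $y(x)$ on the union.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
The upper bounds follow from Lemma~\ref{lemma:counting}, since $\VCB\le\min\{2^d,\VC\}$ and $\mu\le\min\{d,k\}$.

(i) Choose the parameters by Lemma~\ref{lemma:parameters}. Then $D|T|\le q\log k$ and $\lceil4\log\kappa\rceil+1\le6\log k$. Since $\log k\le d/\mu$, Proposition~\ref{prop:boolean} applies with
\begin{align*}
p\ge d-(q+6)\log k\ge\Big(1-\frac{\sqrt\mu+6}\mu\Big)d .
\end{align*}
Together with \eqref{eq:pad}, it gives $\VCB(\cC_{d,k})\ge p|\cP|\ge(1-C\eta(\mu))\,dk\log k$.

(ii) Fix an absolute constant $\mu_1\ge\mu_0$ such that (i) gives $\VCB(\cC_{d,k})\ge\frac12dk\log k$ whenever $\mu\ge\mu_1$. If $k<\mu_1$, or if $d$ is below an absolute constant, the bound $\VCB(\cC_{d,k})\ge d+1$ suffices. We may thus assume that $d$ is large and that $\log k>d/\mu_1$.

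Apply Lemma~\ref{lemma:tiling} with $\gamma=1/(4\mu_1)$. For large $d$, we have
\begin{align*}
U\le2^{r+2}\le k,\qquad N\le\frac{2^{d-r}}{sp},\qquad sp\ge\frac{d^2}C .
\end{align*}
Let $t:=\min\{N,\lfloor k/2^{r+2}\rfloor\}$. A uniformly random set of $t$ tiles of the cover contains any given point with probability at least $t/N$. Hence some union of $t$ tiles has
\begin{align*}
n\ge\frac tN\,2^d\ge\min\Big\{2^d,\frac{ksp}8\Big\}\ge C^{-1}\min\{2^d,kd^2\}
\end{align*}
points. By Lemma~\ref{lemma:tiling} and \eqref{eq:pad}, the class $\cC_{d,k}$ realizes more than half of the labelings of this union. Since $\sum_{i\le(n-1)/2}\binom ni\le2^{n-1}$, Fact~\ref{fact:sauer} implies $\VCB(\cC_{d,k})\ge n/2$. Finally, $\min\{2^d,kd^2\}\ge\min\{2^d,dk\log k\}$, because either $\log k\le d$ or $k>2^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Apply Lemma~\ref{lemma:tiling} with $\gamma=1/4$ and $t=N$. Then $sp=(1+o(1))d^2/8$, and with probability $1-o(1)$ the function $y$ is computed by a committee of
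\begin{align*}
NU\le(1+o(1))\frac{2^d}{sp}=(8+o(1))\frac{2^d}{d^2}
\end{align*}
units. The first claim follows from \eqref{eq:pad}. For the second, let $k\le(1-\delta)2^d/d^2$. By \eqref{eq:count} with $n=2^d$, the logarithm of the number of functions on the cube computed by $\cN_{d,k}$ is at most $(k+1)(d+2)^2\le(1-\delta+o(1))2^d$. These form a vanishing fraction of all $2^{2^d}$ functions.
\end{proof}

\end{document}
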